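# The Price of Decoupling in Combinatorial Bandit Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial bandit Bayesian optimization (CBBO) selects an input and a subset of the entries of a tensor output in every round. Huang et al. (2026) avoid the joint search by optimizing over one of these two blocks at a time. We determine how many such block steps are needed when the base kernels are accessible only through the steps. Consider Gaussian priors with $m\ge2$ core tensors and Lipschitz sample paths on $[0,1]^d$, with $d$ and $m$ fixed. Over priors with polylogarithmic information gain, the optimal worst-case Bayesian regret with $N$ rounds and $q$ steps is

$$\tilde\Theta\big(\sqrt N+Nq^{-1/\kappa}\big),\qquad \kappa=\sum_{l=1}^{m-1}2^{-\lceil l/d\rceil}.$$

On this class, a constant number of steps per round permits $\tilde O(\sqrt N)$ regret exactly when $d\le2$, or $m\le5$, or $(d,m)=(3,6)$. The upper bound rests on a sharp extension of the Dudley–Bronshtein–Ivanov approximation bound to convex functions restricted to low-dimensional sets. We also show that the two-step rule of Huang et al. can have linear regret.

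## 1 Introduction

Bayesian optimization (BO) chooses each experiment by maximizing an acquisition function, and regret analyses usually assume that this maximization is exact (Srinivas et al., 2010). In CBBO the assumption is demanding. An action consists of a continuous input and a super-arm, which is a set of $k$ out of $T$ tensor entries.

Huang et al. (2026) introduced this problem and proposed the CMAB-UCB2 rule. It maximizes an upper confidence bound (UCB) over the input with the super-arm fixed, and then over the super-arm with the input fixed. Their Theorem 2 states a regret bound in which this decoupling carries no cost. We ask what the cost is for the best possible use of the two steps, allowing restarts, repeated alternation and arbitrary exploration weights.

Two classical methods give upper bounds. Accuracy $\epsilon$ can be reached by trying $\epsilon^{-d}$ inputs, or by trying $\epsilon^{-(m-1)/2}$ super-arms chosen by polytope approximation. We show that the second is optimal when $m-1\le d$, and that both are polynomially suboptimal otherwise. Our contributions, for fixed $d$ and $m\ge2$ and Lipschitz priors, are the following.

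- **Lower bound.** Every policy that accesses the base kernels through $q$ block steps has regret $\Omega(Nq^{-1/\kappa})$ on some prior. This prior has the kernel form of Huang et al., logarithmic information gain, and only $O(q^{1/(2\kappa)})$ entries.
- **Approximation theorem.** We find the optimal number of affine pieces for approximating a Lipschitz convex function on a set with $d$-dimensional covering numbers. For curves of unit length in $\mathbb R^p$, the worst case is $\Theta(\epsilon^{-(1-2^{-p})})$.
- **Upper bound.** Given a bound $\gamma\ge1$ on the information gain, a policy with $q$ steps has regret $\tilde O(\sqrt{\gamma N}+N(\gamma/q)^{1/\kappa})$.
- **Counterexample.** CMAB-UCB2 has linear regret with positive probability on a two-entry prior, for all positive exploration weights.

These results count block steps. Computation involving only the known mean, the cores and the answers already received is free.

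## 2 Related works

**Multi-output and combinatorial BO.** Information-gain bounds are known for vector outputs (Chowdhury and Gopalan, 2021) and for combinatorial Gaussian process (GP) bandits (Sandberg et al., 2025). They assume maximization over the whole action set. Our policy borrows two standard devices: confidence sets with $2m$ vertices (Dani et al., 2008) and repeated evaluation of a few candidates (Calandriello et al., 2022).

**Learning with optimization oracles.** Hazan and Koren (2016) study the power of optimization oracles in online learning and of best-response oracles in zero-sum games. Recent trade-offs between regret and oracle calls concern online classification (Attias et al., 2026) and projection-free convex optimization (Aggarwal, 2026). In CBBO both blocks maximize the same nonconcave objective. Our lower bound hides a small bump, as in Nemirovski and Yudin (1983). Here the bump must also escape exact maximization over all inputs, under every posterior.

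**Approximation of convex sets.** Dudley (1974) and Bronshtein and Ivanov (1975) obtained the exponent $(m-1)/2$ for approximating convex bodies in $\mathbb R^m$ by polytopes. The closest earlier refinement that we know is the area-sensitive bound of Arya, da Fonseca and Mount (2012). We follow their idea of pairing a local region with its polar. We combine it with the parametrization of monotone sets due to Minty (1962), applied at several scales at once.

Table 1 compares the resulting guarantees.

*Table 1: Block steps needed for joint accuracy $\epsilon$.*

| Method | Steps | Optimal order |
|---|---|---|
| Grid of inputs | $O(\epsilon^{-d})$ | never |
| Polytope approximation | $O(\epsilon^{-(m-1)/2})$ | iff $m-1\le d$ |
| CMAB-UCB2 | can stall forever | never |
| This paper | $O(\epsilon^{-\kappa})$ | always |

## 3 Decoupled combinatorial bandit Bayesian optimization

Subsection 3.1 defines the model, and Subsection 3.2 gives the lower bound. Throughout, $d\ge1$, $m\ge2$ and $N\ge2$. Constants $c,C>0$ depend only on $d$ and $m$, and tildes hide powers of $\log N$. We write

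$$\kappa_d(p)=\sum_{l=1}^{p}2^{-\lceil l/d\rceil},\qquad \kappa=\kappa_d(m-1).$$

### 3.1 Tensor-output prior and block steps

The non-separable prior in Definition 1 of Huang et al. (2026) can be written as

$$\mathrm{vec}\,\mathbf f(x)=\mu+Au(x),\qquad x\in\mathcal X=[0,1]^d.$$

Here $\mu\in\mathbb R^T$, and the columns of $A\in\mathbb R^{T\times m}$ are the vectorized cores, one for each tensor mode. The coordinates of $u$ are independent centered GPs, whose covariance functions we call the base kernels.

A super-arm $\lambda$ is a set of $k$ entries, with selection matrix $\mathbf e(\lambda)$. Playing $(x,\lambda)$ reveals these entries with independent $\mathcal N(0,1)$ noise. For a scalarization vector $h\in\mathbb R^k$, the objective is

$$F(x,\lambda)=h^\top\mathbf e(\lambda)\,\mathrm{vec}\,\mathbf f(x)=\ell_\lambda(u(x)),\qquad \ell_\lambda(v)=b_\lambda+\langle w_\lambda,v\rangle,$$

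where $b_\lambda=h^\top\mathbf e(\lambda)\mu$ and $w_\lambda=A^\top\mathbf e(\lambda)^\top h$. With $F^\star=\max F$, the regret is $R_N=\sum_{n\le N}(F^\star-F(x_n,\lambda_n))$. Expectations include the prior.

**Assumption 1.** We have $\|h\|\le1$, $\|A\|\le1$ and $\mathbb E\exp(\|u\|_{\rm Lip}^2)\le2$, where $\|u\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant.

In particular, $\|w_\lambda\|\le1$ and $\mathbb E\|u\|_{\rm Lip}^2\le1$. Let $\hat u_n(x)$ and $\Sigma_n(x)$ be the posterior mean and covariance of $u(x)$ after $n$ rounds. The acquisition function of Huang et al. is

$$\alpha_n(x,\lambda)=\ell_\lambda(\hat u_n(x))+\beta\sigma_n(x,\lambda),\qquad \sigma_n(x,\lambda)=\big\|\mathbf e(\lambda)A\Sigma_n(x)A^\top\mathbf e(\lambda)^\top\big\|^{1/2},$$

with the operator norm. The maximum information gain $\gamma_N$ is the largest value of $\frac12\log\det(I+\mathbf K)$, where $\mathbf K$ is the prior covariance of the entries selected by $N$ actions.

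**Definition 1.** A *block step* uses the posterior of the current round or of an earlier one. It is of one of two kinds.

- An *input step* takes $\lambda$ and $\beta\ge0$. It returns the maximum of $\alpha_n(\cdot,\lambda)$ and its lexicographically first maximizer.
- A *super-arm step* takes $x$ and returns $\hat u_n(x)$ and $\Sigma_n(x)$. These determine the whole function $\alpha_n(x,\cdot)$, and hence its maximizer.

A *decoupled policy* knows $\mu,A,h,N$ and accesses the base kernels only through block steps. It may be randomized. It may play any super-arm together with any input that has occurred in a step.

CMAB-UCB2 takes one step of each kind per round. Its input step uses the super-arm of the best action played so far.

**Proposition 1.** Let $d=k=h=1$ and $\mathbf f(x)=(\theta_1(1-x),\theta_2x)$, viewed as a $2\times1$ tensor, with $\theta_1,\theta_2$ independent standard normal. Start CMAB-UCB2 with no data and either super-arm. For all positive exploration weights, there is a positive probability that $R_N\ge N$ for every $N$.

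The proof is in Appendix A. This prior has $\gamma_N=O(\log N)$, so Theorem 2 of Huang et al. does not hold as stated.

### 3.2 Regret lower bound

Restarts would repair the example above. The next result applies to every decoupled policy.

**Theorem 1.** For each integer $q\ge1$ there is a finite family of priors satisfying Assumption 1, with common $\mu,A,h$, such that

$$T\le Cq^{1/(2\kappa)},\qquad \gamma_N\le\tfrac m2\log(1+N)\quad\text{for all }N,$$

and the following holds. For every $N$ and every decoupled policy with at most $q$ steps, some prior in the family gives

$$\Pr\big(R_N\ge cNq^{-1/\kappa}\big)\ge c.$$

This remains true if the policy is told the values of $\mathbf f$ and of the base kernels on all inputs that have occurred in its steps.

The proof is in Appendix B. The scalarization is a normalized sum, and the base kernels are smooth and of rank one.

In the construction, the best super-arm has value close to a constant minus a weighted sum of the $\log u_l(x)$. Random rescaling of the $u_l$ therefore shifts all inputs by the same amount, and many inputs remain nearly tied. One of them is slightly better than the rest. The weights, of orders $1,\epsilon^{1/2},\epsilon^{3/4},\dots$, let $\epsilon^{-\kappa}$ candidates fit under the Lipschitz constraint, while each step tests only a bounded number of them.

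**Remark 1.** Take $q=2N$. If $\kappa>5/2$, then $N^{1-1/\kappa}$ exceeds $\sqrt{TN}$ by a power of $N$. Thus no rule with two steps per round achieves $\tilde O(\sqrt{TN\gamma_N})$ regret uniformly under Assumption 1. This is the order stated for CMAB-UCB2.

## 4 A matching decoupled strategy

Subsection 4.1 shows that a short list of super-arms suffices. Subsection 4.2 turns this into a policy.

### 4.1 Approximating convex functions on low-dimensional sets

The function $\max_\lambda\ell_\lambda$ is convex, and we need it only near a Lipschitz image of $[0,1]^d$.

**Theorem 2.** Let $p,d\ge1$ be integers, $0<\epsilon<1$, $J=\lfloor p/d\rfloor$ and $\rho_j=\epsilon^{1-2^{-j}}$. Let $\Psi$ be the maximum of finitely many affine functions on $\mathbb R^p$ with gradients of norm at most one. Suppose that $U\subset\mathbb R^p$ can be covered by $D\rho_j^{-d}$ balls of radius $\rho_j$, for each $j=0,\dots,J$. Then there is a subfamily of at most

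$$C_pD\,\epsilon^{-\kappa_d(p)}$$

of these functions whose maximum is at least $\Psi-\epsilon$ on $U$. The constant $C_p$ depends only on $p$.

The exponent cannot be reduced, even when $U$ lies in a Lipschitz image of $[0,1]^d$.

The proof is in Appendix C. For $p\le d$ the exponent is the classical $p/2$. For $p>d$ it is strictly smaller than both $p/2$ and $d$.

### 4.2 Acquisition strategy

Fix a posterior and a weight $\beta$, and drop the index $n$. Define $2m$ maps and a target value by

$$v_{l,\pm}(x)=\hat u(x)\pm\beta\Sigma(x)^{1/2}e_l,\qquad V^\star=\max_{x,\lambda,l,\pm}\ell_\lambda(v_{l,\pm}(x)).$$

One super-arm step evaluates all these maps at $x$. Since $\|\Sigma(x)^{1/2}w_\lambda\|\le\sigma(x,\lambda)$,

$$\alpha(x,\lambda)\ge\ell_\lambda(v_{l,\pm}(x)).\tag{1}$$

Let $\lambda_0$ maximize $b_\lambda$.

**Lemma 1.** Given $L>0$ and an integer $Q\ge2$, a deterministic search with at most $Q$ block steps returns a pair $(x,\lambda)$ and the value $\sigma(x,\lambda)$, with $\alpha(x,\lambda)\ge\max_{x'}\alpha(x',\lambda_0)$. If all $\|v_{l,\pm}\|_{\rm Lip}\le L$, then also

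$$\alpha(x,\lambda)\ge V^\star-CLQ^{-1/\kappa}.$$

The search and its proof are in Appendix D. It locates the images of the maps on a coarse grid, selects super-arms by Theorem 2, and takes an input step for each. Testing one value level at a time removes one dimension, which explains the $m-1$ in $\kappa$.

The policy works in epochs. Each epoch runs the search with $\beta=C\sqrt{\log N}$ and $L=4\beta$, and then plays the returned pair $\lceil\sigma(x,\lambda)^{-2}\rceil$ times, or until time runs out.

**Theorem 3.** Suppose that Assumption 1 holds and that a number $\gamma\ge\max(1,\gamma_N)$ is known.

(a) For every integer $q\ge1$, a decoupled policy with at most $q$ steps satisfies

$$\mathbb ER_N\le C\sqrt{\log N}\,\Big(\sqrt{\gamma N}+N(\gamma/q)^{1/\kappa}\Big).$$

(b) A decoupled policy with at most one step in each round satisfies the same bound with $q=N$.

The proof is in Appendix E.

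**Corollary 1.** Fix $a\ge1$, and consider all models satisfying Assumption 1 and $\gamma_N\le m\log^a(1+N)$, with arbitrary $T$ and $k$. The optimal worst-case expected regret of decoupled policies with $q$ steps is $\tilde\Theta(\sqrt N+Nq^{-1/\kappa})$. With a fixed positive number of steps per round, it is

$$\tilde\Theta\big(N^{\max\{1/2,\,1-1/\kappa\}}\big).$$

The last exponent equals $1/2$ exactly when $d\le2$, or $m\le5$, or $(d,m)=(3,6)$.

The proof is in Appendix F.

## 5 Conclusion and discussion

On the class of Corollary 1, $\tilde\Theta(N^{\kappa/2})$ block steps are necessary and sufficient for $\tilde O(\sqrt N)$ regret. This is about $N^{1/4}$ steps for matrix outputs. For three-mode tensors it is about $N^{3/8}$ when $d=1$ and $N^{1/2}$ otherwise. With seven or more modes and $d\ge3$, the number of steps per round must grow polynomially.

The lower bound is a worst case over base kernels and uses the operator-norm bonus of Huang et al. It makes no claim about a fixed Gaussian or Matérn kernel. When the information gain grows polynomially, we do not know whether the factor $\gamma^{1/\kappa}$ in Theorem 3 is necessary. We also do not bound the running time of selecting the super-arms.

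## References

- Aggarwal, V. (2026). Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.
- Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- Arya, S., da Fonseca, G. D. and Mount, D. M. (2012). Optimal area-sensitive bounds for polytope approximation. *SoCG*.
- Attias, I., Hanneke, S. and Ramaswami, A. (2026). Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
- Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Calandriello, D., Carratino, L., Lazaric, A., Valko, M. and Rosasco, L. (2022). Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. *ICML*.
- Chowdhury, S. R. and Gopalan, A. (2021). No-regret algorithms for multi-task Bayesian optimization. *AISTATS*.
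- Dani, V., Hayes, T. P. and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.
- Huang, J., Xu, H., Guo, J., Jiang, M. and Zhang, C. (2026). Combinatorial bandit Bayesian optimization for tensor outputs. arXiv:2602.00640.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Sandberg, J., Åkerblom, N. and Haghir Chehreghani, M. (2025). Bayesian analysis of combinatorial Gaussian process bandits. *ICLR*.
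- Srinivas, N., Krause, A., Kakade, S. M. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

## A The proof of Proposition 1

By symmetry, let the initial super-arm be entry 1. Let $\hat\theta_1$ and $s>0$ be the posterior mean and standard deviation of $\theta_1$. The input step maximizes $(1-x)(\hat\theta_1+\beta s)$, so it returns $x=0$ whenever $\hat\theta_1\ge0$. At this input, entry 1 has a positive UCB and entry 2 has UCB zero.

Hence the rule plays entry 1 at $x=0$ for as long as the sum of the observations is nonnegative. Given $\theta_1\in[1,2]$, this sum is a random walk with drift at least one, and it stays nonnegative forever with probability bounded away from zero. The event $\theta_2\ge3$ is independent of these events. On their intersection, every round has regret at least one. ∎

## B The proof of Theorem 1

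Put $p=m-1$ and $I=\lceil p/d\rceil$. For an integer $n\ge2$, chosen in Step 5, define

$$n_j=n^{2^{I-j}},\qquad \epsilon=1/n_0,\qquad r_j=\epsilon n_j\qquad(0\le j\le I).$$

Then $n_j=\epsilon^{-2^{-j}}$, $r_0=1$ and $r_{j-1}=n_jr_j$. For $l\le p$, let $j(l)=\lceil l/d\rceil$ and $s_l=r_{j(l)-1}=\epsilon n_{j(l)}^2$. Let $s_m=1$. The candidates are indexed by the grid

$$Z=\prod_{l\le p}\{1/n_{j(l)},2/n_{j(l)},\dots,1\},\qquad |Z|=\epsilon^{-\kappa}.$$

**Step 1. Placing the candidates in the domain.** Assign each index $l\le p$ to the input axis congruent to $l$ modulo $d$. On each axis start from $[0,1]$ and perform one stage for each assigned index. At stage $j$, divide every current interval into $n_j$ equal parts and keep the closed middle third of each. The new intervals have length $3^{-j}r_j$.

A final interval is labelled by digits $i_j\in\{1,\dots,n_j\}$. On it, set $z_l=i_{j(l)}/n_{j(l)}$ for the indices $l$ of that axis. Extend $z_l$ smoothly and monotonically across each gap, with at most twice the slope of linear interpolation, and as a constant at the two ends.

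Suppose that two consecutive intervals first differ in digit $j$. Their gap is at least $2\cdot3^{-j}r_j$. Across it, $s_lz_l$ changes by zero if $j(l)<j$, by $r_j$ if $j(l)=j$, and by at most $s_l\le r_j$ if $j(l)>j$. So every $s_lz_l$ is $3^I$-Lipschitz.

Products of final intervals give disjoint boxes $B_\zeta$, $\zeta\in Z$, on which $(z_1,\dots,z_p)=\zeta$. Their sides are at least $3^{-I}\epsilon$. Choose smooth functions $\psi_\zeta:\mathcal X\to[0,1]$, supported in $B_\zeta$, with maximum one and gradient at most $C/\epsilon$. Let $\psi_0=0$.

Put $\omega=e^{-m}/2$. For $\zeta\in Z\cup\{0\}$, define

$$z_m=-\sum_{l\le p}s_lz_l-\frac{\omega\epsilon}4\psi_\zeta,\qquad \phi^\zeta=(s_le^{z_l})_{l\le m}.$$

Then all $z_l$ lie in $[-m,1]$ and $\|\phi^\zeta\|_{\rm Lip}\le C$. The map $\phi^\zeta$ differs from $\phi^0$ only on $B_\zeta$ and only in its last coordinate, which is lowered by at most $\omega\epsilon/4$.

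**Step 2. The priors.** Let $\theta\sim\mathcal N(0,I_m)$, $\delta^2=\omega\epsilon/(120m)$, $t=\lceil e^m/\delta\rceil$ and $k=mt$. Define the decreasing sequence $g_1=1$ and $g_i=\log(i/(i-1))$ for $i\ge2$. Prior $\zeta$ has $m$ groups of $t$ entries,

$$f_{l,i}(x)=c_1c_2\sqrt k\,\big(s_lg_i-\delta\theta_l\phi_l^\zeta(x)\big).$$

Add identically zero entries until $T$ is the smallest $m$-th power that is at least $2k$. Take $h=\mathbf 1/\sqrt k$ and $u_l=c_1\theta_l\phi^\zeta_l$.

The cores are orthogonal, with squared norms $c_2^2m(t\delta)^2$. Thus Assumption 1 holds for small constants $c_1,c_2$, and $T\le C\epsilon^{-1/2}$. Each observation is an affine function of $\theta$, with linear part of norm at most one, plus noise. Hence $\gamma_N\le\frac m2\log(1+N)$.

**Step 3. The gap.** Suppose $\theta\in[1,2]^m$, and put $y_l=\theta_le^{z_l(x)}\in[e^{-m},2e]$. Note that $\delta y_l<1$. There are at least $k$ zero entries, so the best super-arm collects all positive entries and no negative one. Therefore

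$$\max_\lambda F(x,\lambda)=c_1c_2\sum_{l\le m}s_l\max_{1\le i\le t}\,(1+\log i-i\delta y_l).$$

With $\chi(r)=r-1-\log r\ge0$, we have $1+\log i-i\delta y_l=-\log(\delta y_l)-\chi(i\delta y_l)$. The choice $i=\lceil1/(\delta y_l)\rceil\le t$ gives $\chi\le(\delta y_l)^2/2\le15\delta^2$. Also $15m\delta^2=\omega\epsilon/8$ and $-\sum_{l\le m}s_lz_l=\omega\epsilon\psi_\zeta/4$. It follows that

$$\frac{\max_\lambda F(x,\lambda)}{c_1c_2}+\sum_{l\le m}s_l\log(\delta\theta_l)-\frac{\omega\epsilon}4\psi_\zeta(x)\in\Big[-\frac{\omega\epsilon}8,\,0\Big].$$

So under prior $\zeta\in Z$, every action with $x\notin B_\zeta$ has regret at least $c_1c_2\omega\epsilon/8$.

**Step 4. A linear functional detects few candidates.** Say that $a\in\mathbb R^m$ *exposes* $\zeta\in Z$ if $a_m<0$ and

$$\max_{x\in B_\zeta}\langle a,\phi^\zeta(x)\rangle\ge\max_{x\in\mathcal X}\langle a,\phi^0(x)\rangle.$$

We claim that $a$ exposes at most $2^p$ candidates. Scale so that $a_m=-1$, and define on $[0,1]^p$

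$$G(z)=\exp\Big(-\sum_{l\le p}s_lz_l\Big)-\sum_{l\le p}a_ls_le^{z_l}.$$

On $B_\zeta$ we have $\langle a,\phi^0\rangle=-G(\zeta)$. So an exposed $\zeta$ satisfies

$$G(\zeta)\le\min_ZG+\omega\epsilon/4.\tag{2}$$

If $a_l\ge-\omega$, then $\partial_lG\le-s_l(e^{-p}-e\omega)\le-\omega s_l$. One grid step upward in coordinate $l$ then lowers $G$ by at least $\omega\epsilon$. By (2), every exposed $\zeta$ has $\zeta_l=1$.

In the remaining coordinates, the Hessian of $G$ dominates $\mathrm{diag}(\omega s_l)$. Suppose that two distinct exposed candidates $\zeta,\zeta'$ have digits of the same parities. Their midpoint lies in $Z$, and they differ by at least two grid steps in some remaining coordinate $l$. Then

$$G\Big(\frac{\zeta+\zeta'}2\Big)\le\frac{G(\zeta)+G(\zeta')}2-\frac{\omega s_l}8\Big(\frac2{n_{j(l)}}\Big)^2\le\min_ZG-\frac{\omega\epsilon}4,$$

which is impossible. There are $2^p$ parity patterns, so the claim follows.

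**Step 5. Coupling the runs.** Each entry involves at most one $\theta_l$, so the $\theta_l$ are independent under every posterior. The posterior covariance of the selected entries is block diagonal. Its $l$-th block is $\phi_l^\zeta(x)^2$ times a matrix that does not depend on $x$. Since $\phi_l^\zeta>0$, we get $\sigma(x,\lambda)=\max_l\eta_l\phi_l^\zeta(x)$ for some numbers $\eta_l\ge0$. Every input step therefore maximizes a function

$$\alpha^\zeta(x)=b_\lambda+\max_{l\le m}\langle a^{(l)},\phi^\zeta(x)\rangle,$$

where the vectors $a^{(l)}$ depend only on $\lambda$, $\beta$ and the posterior of $\theta$.

Fix $\theta$, the noise and the random seed of the policy, and run it under prior $0$. *Mark* $\zeta$ if an input in $B_\zeta$ occurs in a step, or if a vector $a^{(l)}$ of an input step exposes $\zeta$. At most $(m2^p+1)q$ candidates are marked.

If $\zeta$ is unmarked, the run under prior $\zeta$ is identical. We verify this by induction. All inputs so far lie outside $B_\zeta$, so the observations and the posterior of $\theta$ agree. The values of $\mathbf f$ and of the kernels on these inputs agree too, as does the answer to a super-arm step.

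For an input step, take any $x$ and $l$. The value $\langle a^{(l)},\phi^\zeta(x)\rangle$ is either at most $\langle a^{(l)},\phi^0(x)\rangle$, or strictly below $\max_{x'}\langle a^{(l)},\phi^0(x')\rangle$. The maximizer returned under prior $0$ lies outside $B_\zeta$ and keeps its value. So the two maxima agree, and every maximizer of $\alpha^\zeta$ also maximizes $\alpha^0$. The lexicographically first maximizers coincide, which completes the induction.

Choose the smallest $n\ge2$ with $|Z|\ge2(m2^p+1)q$. Then $\epsilon\ge cq^{-1/\kappa}$ and $T\le Cq^{1/(2\kappa)}$. At least half of the candidates are unmarked in every run. By averaging, there is a $\zeta$ for which the event that $\zeta$ is unmarked and $\theta\in[1,2]^m$ has probability at least $\frac12\Pr(\theta\in[1,2]^m)$. On this event, Step 3 gives $R_N\ge cN\epsilon$ under prior $\zeta$. ∎

## C The proof of Theorem 2

Select points $u_1,u_2,\dots\in U$ greedily, together with affine pieces $\ell_i$ satisfying $\ell_i(u_i)=\Psi(u_i)$. Each new point is one at which $\Psi$ exceeds all earlier selected pieces by more than $\epsilon$. When no such point remains, the selected pieces give the required approximation. We bound their number $K$.

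Let $w_i$ be the gradient of $\ell_i$. For $i<i'$, add the inequalities $\ell_{i'}(u_{i'})>\ell_i(u_{i'})+\epsilon$ and $\ell_i(u_i)\ge\ell_{i'}(u_i)$. This gives

$$\langle u_i-u_{i'},w_i-w_{i'}\rangle>\epsilon.\tag{3}$$

**Step 1. Two regions for each point.** Let $\Psi^*$ be the convex conjugate and $\mathbb B$ the unit ball. Put

$$\Gamma(u,w)=\Psi(u)+\Psi^*(w)-\langle u,w\rangle\ge0,\qquad \eta=\frac\epsilon{16(p+1)}.$$

The set $W_i=\{w:\Gamma(u_i,w)\le\eta\}$ is compact, convex and contained in $\mathbb B$, and $\Gamma(u_i,w_i)=0$. John's theorem (John, 1948), applied in the affine hull of $W_i$, gives a point $c_i$ and a matrix $0\preceq M_i\preceq I$ with

$$c_i+M_i\mathbb B\subset W_i\subset c_i+pM_i\mathbb B.$$

Let $S_i=\{v:\|M_iv\|\le\eta/(4p)\}$. Then $|\langle v,w-w'\rangle|\le\eta/2$ for $v\in S_i$ and $w,w'\in W_i$. We claim that

$$\Gamma\le2\eta\quad\text{on }(u_i+S_i)\times W_i.\tag{4}$$

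Let $v\in S_i$ and $w\in W_i$. Take any $w'$ with $\Psi^*(w')<\infty$, and put $g=\max\{\eta,\Gamma(u_i,w')\}$. By convexity, $w_i+(\eta/g)(w'-w_i)\in W_i$. Hence $\langle v,w'-w_i\rangle\le g/2$, and so $\langle v,w'-w\rangle\le(g+\eta)/2$. This proves (4), because

$$\Gamma(u_i+v,w)=\Gamma(u_i,w)+\sup_{w'}\big[\langle v,w'-w\rangle-\Gamma(u_i,w')\big]\le\eta+\eta.$$

**Step 2. The halved regions are strictly monotone.** Fix $i\ne i'$. For $(u,w)\in(u_i+S_i)\times W_i$ and $(u',w')\in(u_{i'}+S_{i'})\times W_{i'}$, define

$$H(u,u';w,w')=\langle u-u',w-w'\rangle+4\eta.$$

The inner product equals $\Gamma(u,w')+\Gamma(u',w)-\Gamma(u,w)-\Gamma(u',w')$. So $H\ge0$ by (4). Moreover, $H$ is affine in $(u,u')$ and affine in $(w,w')$.

If an affine function $g$ is nonnegative on $z+S$ with $S=-S$, then $|g(z+s)-g(z)|\le g(z)$ for $s\in S$. Consequently $g\ge g(z)/2$ on $z+S/2$, and $g\le(p+1)g(z)$ on $z+pS$.

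Now let $(u,w)$ lie in

$$\mathcal R_i=(u_i+S_i/2)\times(c_i+M_i\mathbb B/2),$$

and let $(u',w')\in\mathcal R_{i'}$. By (3) and the preceding observation,

$$\begin{aligned}\epsilon<H(u_i,u_{i'};w_i,w_{i'})&\le(p+1)H(u_i,u_{i'};c_i,c_{i'})\\&\le2(p+1)H(u_i,u_{i'};w,w')\\&\le4(p+1)H(u,u';w,w').\end{aligned}$$

Thus $H(u,u';w,w')>4\eta$, that is, $\langle u-u',w-w'\rangle>0$.

**Step 3. A volume bound at each scale.** For $\rho>0$, the images of the $\mathcal R_i$ under $(u,w)\mapsto u/\rho+w$ are disjoint. Indeed, a common image point would give $\langle u-u',w-w'\rangle=-\|u-u'\|^2/\rho\le0$.

Obtain $P_i$ from $M_i$ by replacing each eigenvalue $\nu$ with $\min\{1,\eta/(8p\rho\nu)\}$, read as one when $\nu=0$. For $y\in\mathbb B$, the pair $(u_i+\rho P_iy,\ c_i+M_iy/2)$ lies in $\mathcal R_i$. So the ellipsoids

$$u_i/\rho+c_i+(P_i+M_i/2)\mathbb B$$

are disjoint, and they lie in $U/\rho+2\mathbb B$. For $\rho=\rho_j$, this set has volume at most $3^pD\rho_j^{-d}\,\mathrm{vol}(\mathbb B)$. Therefore

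$$\sum_{i\le K}\ \prod_{\nu\in\mathrm{spec}M_i}a_j(\nu)\le C_pD\rho_j^{-d},\qquad a_j(\nu)=\max\Big\{\nu,\ \min\Big(1,\frac{\epsilon}{\rho_j\nu}\Big)\Big\},\tag{5}$$

where the $p$ eigenvalues are counted with multiplicity.

**Step 4. Combining the scales.** Let $\pi_0=2^{-J}$ and $\pi_j=2^{j-1-J}$ for $1\le j\le J$. These weights sum to one, and $\pi_0+\dots+\pi_{j-1}=\pi_j$. We claim that

$$\prod_{j=0}^Ja_j(\nu)^{\pi_j}\ge\epsilon^{2^{-J-1}}\qquad(0\le\nu\le1).\tag{6}$$

Write $\nu=\epsilon^\xi$ with $\xi\in[0,\infty]$. The left side is $\epsilon^{E}$, where $E=\sum_j\pi_j\min\{\xi,(2^{-j}-\xi)_+\}$. There are three cases.

- If $\xi\le2^{-J-1}$, then $E\le\xi\le2^{-J-1}$.
- If $\xi>1/2$, only $j=0$ contributes, and $E\le\pi_0/2=2^{-J-1}$.
- If $2^{-j-1}<\xi\le2^{-j}$ with $1\le j\le J$, then $E\le\pi_j\xi+\pi_j(2^{-j}-\xi)=2^{-J-1}$.

This proves (6). By Hölder's inequality, (5) and (6),

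$$K\epsilon^{p2^{-J-1}}\le\sum_{i\le K}\prod_j\Big(\prod_{\nu\in\mathrm{spec}M_i}a_j(\nu)\Big)^{\pi_j}\le C_pD\prod_j\rho_j^{-d\pi_j}.$$

Since $\sum_j\pi_j2^{-j}=2^{-J}+J2^{-J-1}$, the resulting exponent of $1/\epsilon$ in the bound on $K$ is

$$d(1-2^{-J})+(p-Jd)2^{-J-1}=\kappa_d(p).$$

**Sharpness.** In the notation of Appendix B, let $U=\{(s_l\zeta_l)_{l\le p}:\zeta\in Z\}$. By Step 1 there, $U$ lies in the image of $[0,1]^d$ under a map whose Lipschitz constant does not depend on $\epsilon$. Take the tangent planes of $\sum_lu_l^2/(2s_l\sqrt p)$ at the points of $U$. Their gradients have norm at most one. Each falls short by at least $\epsilon/(2\sqrt p)$ at every other point of $U$. So all $\epsilon^{-\kappa_d(p)}$ planes are needed for accuracy $\epsilon/(4\sqrt p)$. ∎

## D The proof of Lemma 1

Assume first that the Lipschitz bound holds. Dividing the maps, the offsets $b_\lambda$ and $\alpha$ by $L$, we may take $L=1$.

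**Testing one level.** Given $V$ and $0<\delta<1$, we use $C\delta^{-\kappa}$ steps either to find a pair with $\alpha\ge V$ or to certify that $V^\star<V+\delta$.

Put $p=m-1$ and $\epsilon=\delta/\sqrt m$, and let $J,\rho_j$ be as in Theorem 2. Take super-arm steps on a $\rho_J$-net of $\mathcal X$. This costs $C\rho_J^{-d}\le C\epsilon^{-\kappa}$ steps. Let $U$ be the closed $\rho_J$-neighbourhood of the computed values of the $2m$ maps. It contains their images. For each $\rho\in[\rho_J,1]$, both $U$ and its coordinate projections can be covered by $C\rho^{-d}$ balls of radius $\rho$.

Partition the super-arms with $w_\lambda\ne0$ into $2m$ classes, according to the index $l$ and the sign of a coordinate of $w_\lambda$ of largest absolute value. Within one class,

$$\frac{\ell_\lambda(v)-V}{\|w_\lambda\|_\infty}=\pm v_l+g_\lambda(v_{-l}),$$

with a common sign. Each $g_\lambda$ is affine on $\mathbb R^{p}$, with gradient of norm at most $\sqrt m$. Apply Theorem 2 to the functions $g_\lambda/\sqrt m$ on the projection of $U$, and list the selected super-arms of every class. If some $w_\lambda$ vanish, also list one such super-arm with the largest $b_\lambda$. Take an input step for each of the at most $C\delta^{-\kappa}$ listed super-arms.

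Suppose that $V^\star\ge V+\delta$. Then $\ell_\lambda(v)\ge V+\delta$ for some $\lambda$ and some value $v$ of one of the maps. If $w_\lambda\ne0$, the displayed ratio is at least $\delta$, because $\|w_\lambda\|_\infty\le1$. Some listed $\lambda'$ of the same class then has a nonnegative ratio, so $\ell_{\lambda'}(v)\ge V$. If $w_\lambda=0$, the extra listed super-arm has this property. By (1), an input step returns a value of at least $V$.

**Locating the level.** Begin with an input step for $\lambda_0$, and set $V_\pm=b_{\lambda_0}\pm1$. We now have a pair with $\alpha\ge V_-$, and we know that $V^\star\le V_+$.

Put $\delta=(V_+-V_-)/3$ and test $V=V_-+\delta$. If a pair is found, replace $V_-$ by $V$. Otherwise replace $V_+$ by $V+\delta$. Both properties are preserved, and the interval shrinks by the factor $2/3$. The costs of successive tests grow geometrically, so reaching length $\Delta\le1$ takes at most $C\Delta^{-\kappa}$ steps.

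Stop after $Q-1$ steps, and return the pair with the largest $\alpha$ among those found by input steps. Use the last step to compute its $\sigma$. The error is at most $CQ^{-1/\kappa}$. The budget and the comparison with $\lambda_0$ hold even if the Lipschitz bound fails. ∎

## E The proof of Theorem 3

Epoch $e$ has pair $(x_e,\lambda_e)$ and length $n_e$. Let $\alpha_e$ and $\sigma_e$ be the values at this pair under the posterior used by its search.

**Step 1. The number of epochs.** Since $\sigma_e\le1$, we have $n_e\sigma_e^2\le2$. A completed epoch has $n_e\sigma_e^2\ge1$. Given the observations of the earlier epochs, it therefore contributes at least $\frac12\log2$ to the information gain. This remains true if the search conditioned on further observations, since these only reduce $\sigma_e$. By the chain rule for the log-determinant, at most $2\gamma/\log2\le3\gamma$ epochs are completed.

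**Step 2. Regularity of the maps.** We use the inequality of Araki and Yamagami (1981): for Hilbert–Schmidt operators $X,Y$,

$$\|(X^*X)^{1/2}-(Y^*Y)^{1/2}\|_{\rm HS}\le\sqrt2\,\|X-Y\|_{\rm HS}.$$

Apply it to the operators $X_x:a\mapsto\langle a,u(x)-\hat u_n(x)\rangle$ from $\mathbb R^m$ to $L^2$ of the posterior. They satisfy $X_x^*X_x=\Sigma_n(x)$. Gaussian conditioning reduces covariance, so

$$\|X_x-X_{x'}\|_{\rm HS}^2\le\mathbb E\|u(x)-u(x')\|^2\le\|x-x'\|^2.$$

Together with $\|\Sigma_n(x)\|\le1$, this gives $\|v_{l,\pm}\|_{\rm Lip}\le\|\hat u_n\|_{\rm Lip}+3\beta$.

Moreover, $\|\hat u_n\|_{\rm Lip}$ is at most the posterior expectation of $\|u\|_{\rm Lip}$. By Jensen's inequality, $\mathbb E\exp(\|\hat u_n\|_{\rm Lip}^2)\le2$.

**Step 3. The regret of a returned pair.** Let $\mathcal G$ be the grid of spacing $1/N$ in $\mathcal X$. It is used only in the analysis. Take $\beta=C\sqrt{\log N}$ with $C$ large. With probability at least $1-N^{-2}$, the following hold for all $n<N$ and all epochs.

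1. $\|u\|_{\rm Lip}\le\beta$ and $\|\hat u_n\|_{\rm Lip}\le\beta$.
2. For each $x\in\mathcal G$, we have $u(x)=\hat u_n(x)+\Sigma_n(x)^{1/2}\xi$ for some $\xi$ with $\|\xi\|_1\le\beta$.
3. $F(x_e,\lambda_e)\ge\alpha_e-2\beta\sigma_e$.

The first follows from Markov's inequality and a union bound. The others follow from conditional Gaussian tail bounds and a union bound, since each returned pair is determined by the history at the start of its search.

By the second statement, $u(x)$ lies in the convex hull of the $v_{l,\pm}(x)$ for $x\in\mathcal G$. Hence $F^\star\le V^\star+\beta\sqrt d/N$. For a search with budget $Q$, Lemma 1 now gives

$$F^\star-F(x_e,\lambda_e)\le C\beta\big(\sigma_e+Q^{-1/\kappa}+1/N\big).\tag{7}$$

On every outcome, the comparison with $\lambda_0$ in Lemma 1 gives $b_{\lambda_0}-b_{\lambda_e}\le2\max_n\|\hat u_n\|_{\rm Lip}+\beta$. So any returned pair, and any pair using $\lambda_0$, has regret at most

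$$2\|u\|_{\rm Lip}+2\max_n\|\hat u_n\|_{\rm Lip}+\beta.$$

By Doob's inequality this has $L^2$ norm at most $C\beta$. By Cauchy–Schwarz, the exceptional event contributes at most $C\beta$ to $\mathbb ER_N$.

**Step 4. Part (a).** If $q<8\gamma$, take one step and play its input with $\lambda_0$ throughout. The expected regret is at most $2N$, which suffices.

Otherwise give each search the budget $Q=\lfloor q/(4\gamma)\rfloor$. There are at most $3\gamma+1\le4\gamma$ epochs, so at most $q$ steps are used. Also

$$\sum_en_e\sigma_e\le\sum_e\sqrt{2n_e}\le\sqrt{8\gamma N}.$$

Summing (7) over the rounds proves (a).

**Step 5. Part (b).** Use phases $r=0,1,\dots$. Phase $r$ runs epochs of total length $N_r=2^r\lceil8\gamma\rceil$, truncating the last one, with search budget $\lfloor N_r/(4\gamma)\rfloor$. Each search keeps the posterior from its start and takes one step per round. Call these additional rounds *waiting rounds*. A phase has at most $4\gamma$ epochs, and hence at most $N_r$ waiting rounds.

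In the waiting rounds of phase $0$, play the pair found by the very first input step, which uses $\lambda_0$. In those of phase $r\ge1$, play the pair of the longest epoch of phase $r-1$. That epoch has length at least $N_{r-1}/(4\gamma)$, so its $\sigma_e$ is at most $\sqrt{8\gamma/N_{r-1}}$.

On the event of Step 3, inequality (7) bounds the regret of phase $r$, apart from the $1/N$ terms, by

$$C\beta N_r(\gamma/N_r)^{\min\{1/2,\,1/\kappa\}}.$$

The $1/N$ terms total at most $C\beta$. The displayed bounds grow geometrically in $r$. If phase $r\ge1$ is reached, then $N_r\le2N$, and the sum has the required order. If only phase $0$ is reached, the regret is at most $C\beta\min(N,\gamma)\le C\beta\sqrt{\gamma N}$. ∎

## F The proof of Corollary 1

Theorem 3 gives the upper bounds, and Theorem 1 gives the lower bound $cNq^{-1/\kappa}$. For a fixed number of steps per round, apply Theorem 1 with $q$ proportional to $N$.

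For the term $\sqrt N$, take $k=h=1$ and $u_1\equiv\theta/(2\sqrt N)$ with $\theta$ standard normal. Let two entries equal $\pm u_1/\sqrt2$, and let all other entries and latent coordinates vanish. This model belongs to the class. The posterior variance of $\theta$ is always at least $8/9$, so its posterior mean satisfies $\mathbb E|\hat\theta|\le1/3$. Under any policy, each round therefore has expected regret at least $(\sqrt{2/\pi}-1/3)/\sqrt{8N}$.

Finally, $1-1/\kappa\le1/2$ exactly when $\kappa\le2$. Since $\kappa<d$, this always holds for $d\le2$. For $d=3$ we have $\kappa=2$ at $m=6$, and for $d\ge4$ we have $\kappa=2$ at $m=5$. As $\kappa$ is strictly increasing in $m$, the stated list is complete. ∎
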